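# Statistical and Computational Limits of Partial Phylogeny Inference from Single-Cell Lineage Tracing

Claude

*Autonomous unpublished manuscript*

## Abstract

A lineage tracing experiment rarely has enough recording sites to determine its whole tree, so the practical question is which parts it does determine. We answer this for the CRISPR-Cas9 model of Wang, Zhang, Khodaverdian and Yosef, with a fixed cutting rate and no missing data. To every triplet and clade of every tree we assign an explicit number $I$. Up to polylogarithmic factors, $1/I$ sites are necessary and sufficient to resolve it reliably, even if the rest of the tree is unresolvable. The algorithm uses the ranking of the indels by frequency and takes quasi-polynomial time.

For a fixed indel distribution, we then study polynomial time. If the tree is binary and all clades down to a target depth have information at least $I$, then $O(I^{-1-\epsilon}\log n)$ sites recover them in polynomial time, where $n$ is the number of cells. Without such a condition there is a quadratic gap, assuming the planted clique hypothesis at a small constant edge density. Certain clades with a stem of length $\ell$ are determined by $\ell^{-1-o(1)}$ sites, yet no polynomial-time algorithm finds them from $\ell^{-2+\epsilon}$ sites.

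## Introduction

CRISPR-Cas9 lineage recorders write heritable, irreversible indels at engineered sites, and the cell phylogeny is inferred from the indels that cells share [1, 2]. Wang, Zhang, Khodaverdian and Yosef [3] gave a generative model for such data and proved reconstruction guarantees in it. For $n$ cells and minimum edge length $\ell$, they showed that $O(\log n/\ell^2)$ characters suffice. The bound improves to $O(\log n/\ell)$ if all edges also have length $O(\sqrt\ell)$ and collisions between mutations are sufficiently rare.

They also found that existing recorders fall far short of exact reconstruction, and therefore proposed two partial goals. One is to resolve the tree down to a depth $d^*$. The other is to resolve the triplets whose two branching times differ by at least $\ell$, with no minimum edge length. At a fixed cutting rate and indel distribution, their bound for both goals is $O(\log n/\ell^2)$. This leaves open what a given part of the tree really costs, and whether sequencing other cells can make up for a shortage of sites.

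Partial reconstruction has been studied in classical substitution models by Gronau, Moran and Snir [4] and by Daskalakis, Mossel and Roch [5]. Their methods contract the edges that pairwise distances cannot resolve, and also pay $\ell^{-2}$ for an edge of length $\ell$. That price is unavoidable for four taxa [6], whereas a price of $\ell^{-1}$ is possible without homoplasy [7]. For CRISPR-Cas9 data, An et al. [8] recently proved guarantees for Neighbor-Joining on corrected distances, with bounds in line with those for the classical models. We know of no earlier characterization of the cost of an individual clade in an arbitrary lineage tree, or of a computational barrier to attaining it.

In this paper we give both, for data without dropouts. The cost of a clade is set by the length of its stem and by the probability that *all* its cells acquire the same indel through separate mutations. When the clade contains many independent lineages this probability is negligible, even with a single possible indel. The clade is unknown, however, and its subclades may be unresolvable, so it cannot be assembled from below. Our main structural lemma shows that a polylogarithmic number of its cells carry almost all the evidence for it. Searching for such sets gives a triplets oracle that is nearly optimal for every triplet of every tree. For a fixed indel distribution, the search can be done in polynomial time below resolved binary splits. Below a large unresolved node, it is at least as hard as detecting a planted clique.

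Several of our tools are borrowed. The plan of feeding a partial oracle to the algorithm of Aho et al. [9] is from [3]. Our test checks a conditional independence relation, in the tradition of phylogenetic invariants [10]; a related screening identity for homoplasy-free data appears in [11]. Hellinger lower bounds for short edges go back to [6]. Our reduction uses the bipartite subsampling of Berthet and Rigollet [12] and an entrywise change of distribution like those in [13, 14]. The instance it produces is close to the planted biclique distribution of [15].

| Parameter | Description |
|---|---|
| $k,\ n,\ m$ | Numbers of characters, cells and mutated states |
| $\lambda,\ \theta=e^{-\lambda}$ | Cutting rate; probability that a character is unmutated in a given cell |
| $q_1\le\dots\le q_m$ | State probabilities, with collision probability $q=\sum_j q_j^2$ |
| $V_y$ | The cells below a point $y$ of the tree |
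| $P_j^w(S)$ | Probability that all cells of $S$ have state $j$, given that $w$ is unmutated |
| $I,\ I^*$ | Information of a triplet or clade; target level of information |
| $\zeta$ | Allowed failure probability |

Table 1: Main notation.

## Problem Setup and Model Assumptions

### Generative Process

The ground truth $\mathcal T$ is a rooted tree with positive edge lengths, whose $n$ leaves (cells) all have depth 1. Multifurcations are allowed. A *point* is a node or an interior point of an edge.

The $k$ characters evolve independently. Each starts in state 0 at the root and mutates at rate $\lambda$ along every lineage on which it is still 0. A mutation produces state $j\in\{1,\dots,m\}$ with probability $q_j>0$, and all descendants keep this state. Every character is observed in every cell.

We label the states so that $q_1\le\dots\le q_m$. Our algorithms know this ranking but not the values. The rate $\lambda>0$ is arbitrary but fixed. The letter $C$ denotes sufficiently large constants that depend only on $\lambda$, unless we say otherwise.

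### Additional Definitions

We write $(a,b|c)$ if $LCA(a,b)$ lies strictly below $LCA(a,b,c)$. The distance between these nodes is the *separation* of the triplet. A *clade* is a set $V_v$, for a node $v$, that has at least two cells and does not contain all cells. Its *stem* is the edge above $v$. A set $V$ of such a size is a clade exactly when $(a,b|c)$ holds for all distinct $a,b\in V$ and all $c\notin V$. Resolving a clade means resolving all these triplets.

**Definition 1 (Reliable oracle).** *An oracle reads the whole character matrix and reports a set of triplets. It is $\zeta$-reliable if, for every tree, the probability that it reports any false triplet is at most $\zeta$.*

**Definition 2 (Information).** *Let $(a,b|c)$ be a triplet with $w=LCA(a,b,c)$ and $v=LCA(a,b)$. Its information is*
$$I(a,b|c)=\max_{y}\ dist(w,y)^2\sum_{j=1}^m\frac{q_j^2}{P_j^w(V_y)},$$
*where $y\ne w$ ranges over the points of the path from $w$ to $v$. For a clade $V$ whose stem starts at $w$ and has length $\ell_V$, we set*
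$$I(V)=\ell_V^2\sum_{j=1}^m\frac{q_j^2}{P_j^w(V)}.$$

The maximum is attained at a node, since $V_y$ does not change as $y$ moves down an edge.

**Lemma 1** (proof in the appendix). *Let $y$ lie below $w$ at distance $\tau>0$, let $x=1-e^{-\lambda\tau}$, and let $S,S'\subseteq V_y$ be nonempty.*

*(a) We have $P_j^w(S)=xq_j+(1-x)P_j^y(S)$ and $\theta\lambda\tau\le x\le\lambda\tau$. Moreover, $\theta\lambda\tau\le P_j^w(S)/q_j\le1-\theta\le\lambda$.*

*(b) The ratio $P_j^w(S)/q_j$ is nondecreasing in $j$.*

*(c) Given that $y$ is unmutated, the events "all of $S$ has state $j$" and "all of $S'$ has state $j$" have nonnegative covariance.*

*(d) For a clade $V$, $I(V)$ is the minimum of $I(a,b|c)$ over $a,b\in V$ and $c\notin V$.*

By (a), a triplet with separation $\ell$ has $\ell^2/\lambda\le I\le\ell/(\theta\lambda)$. For a fixed state distribution, a pair of cells on long terminal branches has $I=\Theta(\ell^2)$. A clade with many independent lineages has $I=\Theta(\ell)$.

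## Summary of Results

We first characterize what the data determine.

**Corollary 1.** *Consider any triplet or clade of any tree. Let $I$ be its information and let $\Lambda=\log(2+1/I)$. A $\zeta$-reliable oracle, running in time $n^{O(\Lambda^C)}\mathrm{poly}(k,m)$, resolves it with probability at least $1-\zeta$ when*
$$k\ge C\Lambda^{C}\log(nm/\zeta)/I.$$
*No $\frac14$-reliable oracle resolves it with probability $\frac12$ or more when $k\le1/(C\Lambda I)$.*

In particular, the linear dependence on $1/\ell$ in the bottom-up guarantee of [3] needs neither a minimum edge length nor rare collisions, if we allow extra logarithms and quasi-polynomial time.

**Corollary 2.** *Suppose all edges have length at most $u$, and let $\ell\le\frac12$. The same oracle resolves all triplets of separation at least $\ell$, with probability at least $1-\zeta$, when*
$$k\ge C\Big(\frac1\ell+\frac{qu^2}{\ell^2}\Big)\log^C(2/\ell)\,\log(nm/\zeta).$$

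Next we turn to polynomial time. A few sampled divisions beyond the target depth almost halve the exponent in the depth-limited guarantee of [3], whatever happens further down.

**Corollary 3.** *Fix the state distribution and $\epsilon\in(0,1)$, and let $\ell\le\frac12$. Suppose $\mathcal T$ is binary and every edge starting at depth at most $d^*$ has length at least $\ell$. Suppose the lower end of each such edge is followed by $\lceil\log_2(C\log(1/\ell))\rceil$ complete levels of binary branching, with edges of length at most $\sqrt\ell$. Then $k=O(\ell^{-1-\epsilon}\log(n/\zeta))$ characters suffice to resolve all triplets whose LCA has depth at most $d^*$, in polynomial time and with probability at least $1-\zeta$.*

Finally, some clades that the data determine appear to be out of computational reach.

**Corollary 4.** *Fix the state distribution and $\epsilon\in(0,1)$, and assume the planted clique hypothesis at a sufficiently small constant density. There are random trees on $n=\lceil\ell^{-2}\rceil$ cells, with $\ell\to0$, having a clade with stem length $\ell$ for which the following holds. With probability $1-o(1)$, the clade can be recovered from $\ell^{-1}\log^{O(1)}(1/\ell)$ characters. Every polynomial-time algorithm given $\lfloor\ell^{-2+\epsilon}\rfloor$ characters recovers it with probability $o(1)$.*

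Under that hypothesis, the exponent 2 in the partial guarantee of [3, Theorem 2] is thus optimal for efficient algorithms even on clades whose statistical exponent is 1.

## Partial Reconstruction of Phylogenies with a Probe Oracle

Suppose a cell $c$ is unmutated at some character. By irreversibility, so are all its ancestors, and lineages that separate at one of those ancestors are conditionally independent. If a set of cells remains dependent across every division into two parts, its common ancestor therefore cannot be an ancestor of $c$.

### Defining the Oracle

For a nonempty set $A$ of cells, let $Y_A^i=j$ if every cell of $A$ has the mutated state $j$ at character $i$. If there is no such state, let $Y_A^i=0$. Take disjoint nonempty sets $A,B$, a cell $c$ outside both, and a level $h\in\{1,\dots,m\}$. For $t=1,\dots,K=\lfloor k/2\rfloor$, put $i=2t-1$, $i'=2t$ and
$$\xi_t=\mathbb 1[c\text{ is unmutated at }i\text{ and }i']\ \Big(\mathbb 1[1\le Y_A^i=Y_B^i\le h]-\mathbb 1[1\le Y_A^i=Y_B^{i'}\le h]\Big).$$
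These variables are i.i.d. with values in $\{-1,0,1\}$, and
$$E[\xi_t]=\theta^2\sum_{j\le h}\mathrm{Cov}\big(\mathbb 1[Y_A=j],\,\mathbb 1[Y_B=j]\ \big|\ c\text{ unmutated}\big).\tag{1}$$

Fix a size limit $r$ and let $L=\log(4mn(2n)^r/\zeta)$. The test $(A,B,c,h)$ *passes* if
$$\sum_t\xi_t>\sqrt{2L\sum_t|\xi_t|}.$$
A *probe* is a set $R$ of between 2 and $r$ cells. It *excludes* $c\notin R$ at level $h$ if the test passes for every ordered partition of $R$ into nonempty sets $A,B$.

**Probe Oracle**

```
procedure Probe(r)
    for each probe R, each cell c outside R, and each level h do
        if R excludes c at level h then
            report (a,b|c) for all distinct a, b in R
end procedure
```

Write $Q_h=q_1+\dots+q_h$.

**Lemma 2.** *With probability at least $1-\zeta/2$, the following hold for all probes $R$, cells $c\notin R$ and levels $h$.*

*i) If $R$ excludes $c$ at level $h$, then $c$ is not below $LCA(R)$.*

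*ii) Suppose $R\subseteq V_y$ and $c\notin V_y$. Let $w=LCA(y,c)$ and $\tau=dist(w,y)$. Then $R$ excludes $c$ at level $h$ provided that*
$$k\psi\ge\frac{96L}{\theta^{10}\lambda^2},\qquad\text{where }\ \psi=\frac{(\tau Q_h)^2}{\sum_{j\le h}P_j^w(R)}.$$

**Proof:** For i), suppose $c$ is below $z=LCA(R)$. Let $A$ be the part of $R$ in one child subtree of $z$ that meets $R$, and let $B=R\setminus A$. If $c$ is unmutated, so is $z$. The child subtrees of $z$ are then independent, and the conditioning on $c$ affects only one of them. By (1), $\xi_t$ has mean zero, so it is symmetric. Given which $\xi_t$ are nonzero, their signs are independent and uniform. By Hoeffding's inequality, this test passes with probability at most $e^{-L}$.

For ii), fix any partition $R=A\cup B$. Given that $c$ is unmutated, the subtree of $w$ containing $y$ evolves as it does from an unmutated $w$. In particular, $y$ has state $j$ with probability $xq_j$, where $x=1-e^{-\lambda\tau}$.

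Decompose the covariance in (1) according to the state of $y$. The conditional covariances are nonnegative by Lemma 1(c). The conditional mean of each indicator is 1 if $y$ has state $j$, at most $1-\theta$ if $y$ is unmutated, and 0 otherwise. The two conditional means are thus ordered in the same way, so their covariance is at least
$$xq_j(1-xq_j)\theta^2\ge\theta^4\lambda\tau q_j.$$
With $\Delta=E[\xi_t]$ and $\sigma=E|\xi_t|\ge\Delta$, we obtain
$$\Delta\ge\theta^6\lambda\tau Q_h,\qquad \sigma\le\theta^2\sum_{j\le h}\big(P_j^w(R)+P_j^w(A)P_j^w(B)\big)\le2\theta^2\sum_{j\le h}P_j^w(R).$$
Since $K\ge k/3$, the hypothesis gives $K\Delta^2\ge16\sigma L$, and hence also $K\sigma\ge16L$. The Chernoff and Bernstein inequalities give
$$\Pr\Big[\sum_t|\xi_t|>2K\sigma\Big]\le e^{-K\sigma/3},\qquad \Pr\Big[\sum_t\xi_t\le K\Delta/2\Big]\le e^{-K\Delta^2/(11\sigma)}.$$
Both probabilities are at most $e^{-L}$. Outside these events the test passes, because $\sqrt{4LK\sigma}\le K\Delta/2$.

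There are at most $mn(2n)^r$ tests, so a union bound finishes the proof. ∎

### Small Probes Are Sufficient

Lemma 2 would be strongest with $R=V_y$, but $L$ grows linearly with the size limit. We now show that a small subset does nearly as well.

Fix $y$ strictly below $w$, a state $j$, and $V=V_y$. For nonempty $S\subseteq V$ and $b\in V\setminus S$, define
$$g(S)=\log\frac{P_j^w(S)}{P_j^w(V)},\qquad \mathrm{gain}(b|S)=1-\frac{P_j^w(S\cup\{b\})}{P_j^w(S)}.$$
Adding $b$ to $S$ lowers $g$ by at least $\mathrm{gain}(b|S)$.

**Lemma 3.** *If $g(S)>0$, then some $b\in V\setminus S$ satisfies*
$$\mathrm{gain}(b|S)\ge\frac\theta2\min\Big(1,\frac{g(S)}{|S|}\Big).$$

**Proof:** Consider the subtree formed by the paths from $w$ to the cells of $S$. The path to each $b\in V\setminus S$ leaves this subtree at a node $z(b)$. Let $\mathcal Z$ consist of those nodes $z(b)$ that have no other such node above them. They are pairwise incomparable and each has a cell of $S$ below it, so $|\mathcal Z|\le|S|$.

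Condition on $w$ being unmutated and on all of $S$ having state $j$. Only the states 0 and $j$ can then occur in the subtree. Conditioning on leaf values preserves the Markov property, so its node states form a two-state Markov chain on a tree, with $j$ absorbing. Such a chain can be generated by tossing an independent biased coin on each edge, and giving state $j$ to every node that has a head above it. The events "$z$ has state $j$" are increasing in these coins.

Let $u_z$ be the conditional probability that $z$ is unmutated. If every node of $\mathcal Z$ has state $j$, so does every cell of $V$. Harris's inequality [16] states that increasing events of independent variables are positively correlated. It gives
$$e^{-g(S)}\ge\prod_{z\in\mathcal Z}(1-u_z).$$
Hence some $z\in\mathcal Z$ has
$$u_z\ge1-e^{-g(S)/|S|}\ge\tfrac12\min(1,g(S)/|S|).$$
Choose $b$ with $z(b)=z$. Given that $z$ is unmutated, the path from $z$ to $b$ is independent of $S$, and it has no mutation with probability at least $\theta$. Thus $\mathrm{gain}(b|S)\ge\theta u_z$. ∎

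**Lemma 4.** *Let $s\ge G\ge2$ be integers and let $0<\eta\le1$. Suppose $G\ge g_G\ge g_{G+1}\ge\dots\ge g_s\ge0$, and $g_{t+1}\le g_t-\eta\min(1,g_t/t)$ whenever $g_t>1$. Then*
$$g_s\le\max\big(1,\ G(G/s)^\eta\big).$$

**Proof:** If $g_s>1$, then $g_{t+1}\le g_t(1-\eta/t)$ for all $G\le t<s$. Multiply these inequalities and use $\sum_{t=G}^{s-1}1/t\ge\log(s/G)$. ∎

### Guarantees for the Oracle

Given a target $I^*\in(0,\frac12]$, define
$$F=\max\Big(2,\Big\lceil\log\frac1{\theta^2\lambda I^*}\Big\rceil\Big)=O(\log(1/I^*)).$$

**Theorem 1.** *Let $r=\lceil F^{1+2/\theta}\rceil+2$. The Probe Oracle is $\zeta$-reliable and runs in time $n^{O(r)}\mathrm{poly}(k,m)$. Suppose that*
$$k\ge\frac{CF^{2+2/\theta}\log(nm/\zeta)}{I^*}.$$
*Then, for every tree, with probability at least $1-\zeta$ it reports no false triplet and every triplet with information at least $I^*$. From these reports one obtains, in polynomial time, a tree that has no false clade and contains every clade $V$ with $I(V)\ge I^*$.*

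**Proof:** We work on the event of Lemma 2. Condition i) shows that every reported triplet is true.

Let $I(a,b|c)\ge I^*$, with the maximum in Definition 2 attained at $y$. Put $V=V_y$, $\tau=dist(w,y)$ and $\rho_j=P_j^w(V)/q_j$. Then
$$I^*\le\tau^2\sum_j\frac{q_j}{\rho_j}\le\frac\tau{\theta\lambda}.$$
By Lemma 1(a), the $\rho_j$ lie in $[\theta\lambda\tau,\lambda]$. The endpoints of this interval have ratio $1/(\theta\tau)\le e^F$, so it is covered by at most $2F$ intervals whose endpoints have ratio 2. The states in one of these intervals contribute at least $I^*/(2F)$ to the information. If $h$ is the largest of those states, then
$$\tau^2Q_h/\rho_h\ge I^*/(4F).\tag{2}$$

Now apply Lemma 3 repeatedly with $j=h$, starting from $S=\{a\}$. Initially $g(S)\le F$. If $V$ is exhausted at some step, then $g=0$. Otherwise Lemma 4 applies with $G=F$ and $\eta=\theta/2$. In both cases we find $S\subseteq V$ with $|S|\le r-2$ and $g(S)\le1$.

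Let $R=S\cup\{a,b\}$. By Lemma 1(b), this one probe also serves every rarer state:
$$P_j^w(R)\le\frac{q_j}{q_h}P_h^w(R)\le e\,q_j\rho_h\qquad(j\le h).$$
With (2), this gives $\psi\ge I^*/(4eF)$. Since $L=O(r\log(nm/\zeta))$, condition ii) applies and $(a,b|c)$ is reported.

Finally, the algorithm of Aho et al. [9] takes any consistent set of triplets and returns, in polynomial time, a tree displaying them all. Run it on the reports. Keep a clade $V$ of its output only if every $(a,b|c)$ with $a,b\in V$ and $c\notin V$ was reported. Every clade kept is true. By Lemma 1(d), every true clade with $I(V)\ge I^*$ is present and is kept. ∎

## A Lower Bound for Every Triplet

We now show that $I$ accounts for all the evidence about a triplet, up to one logarithm. This includes evidence from cells that branch off between its two branching times, and from the molecular clock.

We use the Hellinger distance $H$, where $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Its square is at most both the $L^1$ distance and the $\chi^2$ divergence, and it cannot increase when we pass to marginals. For $k$ independent samples, the total variation distance is at most $\sqrt{kH^2}$.

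**Theorem 2.** *Let $(a,b|c)$ be any triplet of any tree $\mathcal T$, with information $I$. A $\zeta$-reliable oracle reports it with probability at most*
$$\zeta+\sqrt{CkI\log(2+1/I)},$$
*even if the oracle knows $\lambda$ and all the $q_j$.*

**Proof:** Let $w=LCA(a,b,c)$, $v=LCA(a,b)$ and $D=dist(w,v)$. Call the path from $w$ to $v$ the *spine*, and let $y_\tau$ be its point at distance $\tau$ from $w$. Let $G_0,G_1,\dots$ be the subtrees hanging from the spine, each with its stem, at positions $\tau_i\in(0,D]$. The child subtrees of $v$ have position $D$, and $G_0$ is the one containing $a$.

Form $\mathcal T'$ by attaching $G_0$ to $w$ instead, lengthening its stem by $D$. The triplet $(a,b|c)$ is false in $\mathcal T'$. It therefore suffices to show that the laws of one character satisfy
$$H^2(\mathcal T,\mathcal T')\le CI\log(2+1/I).$$
The two laws agree when $w$ is mutated, so we condition throughout on $w$ being unmutated. Cells outside the $G_i$ are then independent of the others, with the same law in both trees, and we ignore them.

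Let $\beta_{ij}>0$ be the probability that all cells of $G_i$ have state $j$, given that $y_{\tau_i}$ is unmutated. Define
$$P_j(\tau)=P_j^w(V_{y_\tau}),\qquad \alpha_j(\tau)=P_j^{y_\tau}(V_{y_\tau}),\qquad \gamma_j(\tau)=\prod_{i:\,\tau_i\ge\tau}\beta_{ij},$$
$$U_j=\int_0^D\frac{\tau q_j^2}{P_j(\tau)}\,d\tau,\qquad t_j=\frac{4\lambda U_j}{q_j}.$$

*Step 1: beyond $t_j$, separate mutations account for a constant share of $P_j$.* We claim that
$$\gamma_j(\tau)\ge P_j(\tau)/(2e)\qquad\text{for }t_j\le\tau\le D.\tag{3}$$
The function $P_j$ is nondecreasing, so $U_j\ge\tau^2q_j^2/(2P_j(\tau))$. For $\tau\ge t_j$ this gives $P_j(\tau)\ge2\lambda\tau q_j$. By Lemma 1(a),
$$\alpha_j(\tau)\ge P_j(\tau)-\lambda\tau q_j\ge\frac{P_j(\tau)}2\ge\frac{\tau^2q_j^2}{4U_j}.$$
We have $\alpha_j(D)=\gamma_j(D)$. Moving up through a branching point multiplies $\alpha_j$ and $\gamma_j$ by the same factor. Between branching points, $\gamma_j$ is constant and $-\alpha_j'=\lambda(q_j-\alpha_j)\le\lambda q_j$. Hence
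$$\log\frac{\alpha_j(\tau)}{\gamma_j(\tau)}\le\int_\tau^D\frac{\lambda q_j}{\alpha_j(t)}\,dt\le\frac{4\lambda U_j}{q_j\tau}\le1,$$
which proves (3).

*Step 2: reduction to the posterior state of $v$.* Let $X$ denote the states of the cells in $G_0$, and let $\omega$ denote the states of the cells in the other $G_i$. Each has the same marginal law in both trees. In $\mathcal T'$ they are independent.

In $\mathcal T$, let $Z_j=\Pr[v\text{ has state }j\mid\omega]$. At most one $Z_j$ is nonzero, because $\omega$ includes the state of $b$. Let $\mu$ be the law of $X$ when $v$ is unmutated, and let $\delta_j$ be the point mass on the all-$j$ pattern. Given $\omega$, the law of $X$ is $Z_j\delta_j+(1-Z_j)\mu$ for some $j$. Its squared Hellinger distance from $\mu$ is at most $\min(2Z_j,Z_j^2/\beta_{0j})$.

Compare both trees with the product of $\mu$ and the law of $\omega$. The distance from $\mathcal T'$ to this product is the distance between the law of $X$ and $\mu$. By passing to marginals, it is at most the distance from $\mathcal T$ to the product. The triangle inequality now gives
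$$H^2(\mathcal T,\mathcal T')\le4\sum_jE\big[\min(2Z_j,Z_j^2/\beta_{0j})\big].\tag{4}$$

*Step 3: bounding the posterior.* Write $Z_j=\int_0^Dz_j(\tau)\,d\tau$, where $z_j(\tau)$ is the posterior density of a mutation to $j$ at position $\tau$ of the spine. Then $E[z_j(\tau)]\le\lambda q_j$. Split $Z_j=Z_j'+Z_j''$ into the contributions of $\tau\le t_j$ and $\tau>t_j$. Considering which part is larger shows that
$$\min(2Z_j,Z_j^2/\beta_{0j})\le4Z_j'+4(Z_j'')^2/\beta_{0j}.$$
The first part satisfies $E[Z_j']\le\lambda q_jt_j=4\lambda^2U_j$.

For the second part, let $\nu_i$ be the law of the pattern $\omega_i$ on $G_i$ when $y_{\tau_i}$ is unmutated. The joint density of $\omega$ and a spine mutation to $j$ at $\tau$ is at most
$$\lambda q_j\prod_{\tau_i<\tau}\nu_i(\omega_i).$$
It vanishes unless every $G_i$ with $i\ne0$ and $\tau_i\ge\tau$ is entirely in state $j$. In that case, the possibility of no mutation on the spine gives
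$$\Pr[\omega]\ge\theta\,\frac{\gamma_j(\tau)}{\beta_{0j}}\prod_{\tau_i<\tau}\nu_i(\omega_i).$$
Dividing and using (3), we get $z_j(\tau)\le2e\lambda q_j\beta_{0j}/(\theta P_j(\tau))$ for $\tau>t_j$. If $t_j\ge D$ then $Z_j''=0$. Otherwise,
$$E[(Z_j'')^2]=2\int_{t_j}^DE\Big[z_j(\tau)\int_{t_j}^\tau z_j(t)\,dt\Big]d\tau\le\frac{4e\lambda^2}\theta\,\beta_{0j}U_j.$$
Substituting into (4) gives $H^2(\mathcal T,\mathcal T')\le C\sum_jU_j$.

*Step 4: summing over states.* Definition 2 and Lemma 1(a) give
$$\tau\sum_j\frac{q_j^2}{P_j(\tau)}\le\min\Big(\frac I\tau,\frac1{\theta\lambda}\Big).$$
Integrating over $0<\tau\le D\le1$ gives $\sum_jU_j\le CI\log(2+1/I)$. ∎

If $\mathcal T$ is binary, the theorem also holds for oracles that are reliable only on binary trees. To see this, attach $G_0$ just below $w$ on the path to $c$, and let the attachment point tend to $w$.

**Proof of Corollary 1:** Apply Theorem 1 with $I^*=\min(I,\frac12)$, and Theorem 2 with $\zeta=\frac14$. Lemma 1(d) transfers both statements to clades. ∎

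**Proof of Corollary 2:** We claim that $P_j^v(V_v)\le16\lambda^2u^2q_j^2$ at every branching node $v$. If $\lambda u>\frac14$, this follows from $P_j^v(V_v)\le q_j^2$. If $\lambda u\le\frac14$, we use the recursion of [3, Lemma 8]. The probability is 0 at a leaf, and by induction it is at most
$$(\lambda uq_j+4\lambda^2u^2q_j^2)^2\le4\lambda^2u^2q_j^2.$$
For a triplet of separation $D\ge\ell$, take $y=v$ in Definition 2. The Cauchy–Schwarz inequality gives
$$I\ge\frac{D^2}{\sum_jP_j^w(V_v)}\ge\frac{D^2}{\lambda D+16\lambda^2u^2q}\ge\frac{\ell^2}{\lambda\ell+16\lambda^2u^2q}.$$
Now apply Theorem 1. ∎

## A Polynomial-Time Top-down Algorithm

The Probe Oracle searches over all small sets of cells. When a known clade $W$ has only two children, we can instead grow probes for both children together. The data tell us which cell to add next, and we only have to guess its side.

In this section the state distribution is fixed, constants may depend on it and on $\epsilon$, and we use only state 1. Define
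$$f(b\mid S,c)=\Pr[\,b\text{ does not have state }1\mid\text{all of }S\text{ has state }1,\ c\text{ is unmutated}\,].$$
Let $\hat f$ be the corresponding empirical frequency, taken to be 0 if no character meets the condition. The algorithm has a size parameter $s$, and its tests use $r=s+2$.

**Top-down Probe Algorithm**

```
procedure Grow(W, a, c, S, S')
    if |S| + |S'| = s or S ∪ S' = W then
        record S and S' as candidates and return
    b ← the cell of W \ (S ∪ S') maximizing min( f̂(b|S,c), f̂(b|S',a) )
    Grow(W, a, c, S ∪ {b}, S')
    Grow(W, a, c, S, S' ∪ {b})
end procedure

procedure Split(W)
    if |W| ≤ 2 then return
    for all distinct a, c in W do Grow(W, a, c, {a}, {c})
    join a', b' in W if, for some candidate S,
        S ∪ {a', b'} excludes some cell of W at level 1
    if this graph has exactly two components W1, W2 then
        make them the children of W; Split(W1); Split(W2)
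    else leave W unresolved
end procedure
```

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and the state distribution, and let $I^*\in(0,\frac12]$. Suppose every node of depth at most $d^*$ has at most two children, and every clade whose stem starts at depth at most $d^*$ has information at least $I^*$. If*
$$k\ge C(I^*)^{-1-\epsilon}\log(n/\zeta),$$
*then for a suitable $s=O(\log(1/I^*))$, Split runs on the set of all cells in time polynomial in $n$ and $k$. With probability at least $1-\zeta$, its output has no false clade and resolves every triplet whose LCA has depth at most $d^*$.*

**Proof:** Let $\eta=\theta^2/8$ and $s=\lceil2F(4/\epsilon)^{1/\eta}\rceil$. The running time is $2^{O(s)}\mathrm{poly}(n,k)$, which is polynomial because $1/I^*\le k$.

*Accuracy of the estimates.* There are at most $(2n)^r$ quantities $f(b\mid S,c)$ with $|S|\le s$. Consider those whose conditioning event has probability at least $p_0=\theta^3\lambda^2q_1I^*$. Except with probability $e^{-kp_0/8}$, at least $kp_0/2$ characters meet the condition. Our hypothesis implies $k\ge Cs^2L/I^*$. By Hoeffding's inequality and a union bound, all these quantities are therefore estimated to within $\theta^2/(16s)$, with probability at least $1-\zeta/2$. We work on this event and that of Lemma 2. Both events are uniform over sets of cells, so they cover the adaptive choices of the algorithm.

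*No false splits.* Suppose $W$ is a true clade or the set of all cells. By Lemma 2 i), joined cells lie below the same child of $LCA(W)$. If there are exactly two components, they are the true children.

*Growing good probes.* Suppose that $|W|\ge3$ and that $w=LCA(W)$ has depth at most $d^*$. Let $V,V'$ be the sets of cells below its two children. Both stems have length at least $\theta\lambda I^*$. For a clade this follows from $I(V)\le\ell_V/(\theta\lambda)$, and the stem of a single cell is at least as long as that of its sibling.

Choose $a\in V$ and $c\in V'$, and follow the branch of Grow on which $S\subseteq V$ and $S'\subseteq V'$. By Lemma 1(a), every conditioning event on this branch has probability at least $p_0$.

For $b\in V\setminus S$, we have $f(b\mid S,c)=\mathrm{gain}(b|S)$. We also have $f(b\mid S',a)\ge\theta$, because an unmutated $a$ forces $LCA(a,b)$ to be unmutated. The minimum of these two values, which we call the *score* of $b$, therefore lies between $\theta\,\mathrm{gain}(b|S)$ and $\mathrm{gain}(b|S)$. The symmetric statement holds for $b\in V'\setminus S'$.

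Let $t=|S|+|S'|$ and $g_t=g(S)+g(S')$, where the two terms are taken relative to $V$ and $V'$. Initially $g_2\le2F$. If $g_t>1$, Lemma 3 applied to the larger term gives a cell with score at least $\frac{\theta^2}4\min(1,g_t/t)$. The selected cell thus has gain at least
$$\frac{\theta^2}4\min(1,g_t/t)-\frac{\theta^2}{8s}\ \ge\ \eta\min(1,g_t/t).$$
By Lemma 4 with $G=2F$, the final candidates satisfy
$$g(S)+g(S')\le\max(1,\epsilon F/2).$$
This also holds if $W$ is exhausted, since both terms are then zero.

*Finding the split.* Take distinct $a',b'\in V$ and $R=S\cup\{a',b'\}$. Lemma 1(b) gives $I(V)\le\ell_V^2q_1/P_1^w(V)$. Against any cell of $V'$, at level 1, we therefore have
$$\psi=\frac{\ell_V^2q_1^2}{P_1^w(R)}\ge e^{-g(S)}q_1I(V)\ge\frac{(I^*)^{1+\epsilon/2}}C.$$
Since $L=O(\log(1/I^*)\log(n/\zeta))$, Lemma 2 ii) applies, and $a'$ and $b'$ are joined. The same holds within $V'$. The components are thus $V$ and $V'$, and induction down the tree completes the proof. ∎

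By Theorem 2, the exponent $1+\epsilon$ cannot be replaced by one below 1.

**Proof of Corollary 3:** Consider a clade $V$ whose stem starts at depth at most $d^*$, together with the complete levels below its root. Let $a_i$ be the largest value of $P_1^y(V_y)$ over the nodes $y$ that lie $i$ levels above the last of these levels. Then $a_0\le1-\theta$ and $a_{i+1}\le(\lambda\sqrt\ell+a_i)^2$.

Choose $\delta>0$ with $(1+\delta)^2(1-\theta)<1$, and put $b_i=(1+\delta)^2a_i$. Distinguishing whether $\lambda\sqrt\ell\le\delta a_i$ gives $b_{i+1}\le\max(b_i^2,C\ell)$. When $C\ell\le1$, it follows that $b_i\le\max(b_0^{2^i},C\ell)$. After the stated number of levels this is $O(\ell)$, so
$$I(V)\ge\frac{\ell_V^2q_1^2}{\lambda\ell_V+O(\ell)}=\Omega(\ell).$$
When $C\ell>1$, the same conclusion follows from $I(V)\ge\ell^2/\lambda$. Now apply Theorem 3. ∎

## Unresolved Nodes and a Computational Barrier

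We now give evidence that Theorem 1 has no polynomial-time counterpart. We use the following assumption, in the form of [13, Hypothesis 1].

**Planted clique hypothesis at density $p\in(0,\frac12]$.** *For every $\delta>0$, every randomized polynomial-time test has advantage $o(1)$ in distinguishing the random graph $G(N,p)$ from the same graph with a clique planted on $\lfloor N^{1/2-\delta}\rfloor$ uniformly chosen vertices.*

As in [13], we may need a constant density smaller than $\frac12$.

The *star* is the tree in which all cells are children of the root. In the tree $\mathcal T(V,\ell)$, the cells of $V$ are instead children of a single node at depth $\ell$, which is itself a child of the root.

**Theorem 4.** *Fix $\epsilon\in(0,1)$ and rational $\lambda,q_1,\dots,q_m$. Assume the planted clique hypothesis at some rational density $p\le\min(\frac12,(1-\theta)q_1)$. There is a sequence $\ell\to0$, with*
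$$n=\lceil\ell^{-2}\rceil,\qquad k=\lfloor\ell^{-2+\epsilon}\rfloor,$$
*and there are random sets $V$, of size at least $\ell^{-\epsilon/3}$ with probability $1-o(1)$, for which the following hold on data from $\mathcal T(V,\ell)$.*

*(a) Every polynomial-time test has advantage $o(1)$ in distinguishing the data from data generated on the star.*

*(b) Every polynomial-time $\zeta$-reliable oracle reports no triplet at all with probability at least $1-\zeta-o(1)$.*

*(c) Every polynomial-time algorithm, reliable or not, outputs a tree containing the clade $V$ with probability $o(1)$.*

**Proof:** Given a graph on $N$ vertices, put $\kappa=\lfloor N^{1/2-\epsilon/8}\rfloor$ and $x=\kappa/N$. Define $\ell$ by $1-e^{-\lambda\ell}=x$, so that $\ell=\Theta(N^{-1/2-\epsilon/8})$. Let $n_0=\lceil\ell^{-1-\epsilon/2}\rceil$. Then $k+n_0=o(N)$, and $n$ is polynomial in $N$.

Identify the first $k$ vertices with characters and the next $n_0$ with cells. Let $\pi$ be the law of one matrix entry, so $\pi_0=\theta$ and $\pi_j=(1-\theta)q_j$. For each character $i$, draw a state $J_i$ from $(q_j)$. Fill in the matrix with independent random choices as follows.

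- If character $i$ is adjacent to cell $a$, their entry is $J_i$.
- If they are not adjacent, draw the entry from $(\pi-p\,\delta_{J_i})/(1-p)$. This is a probability distribution because $p\le\pi_{J_i}$.
- Draw all entries of the remaining $n-n_0$ cells from $\pi$.

This takes polynomial time, with exponentially small rounding error. An edge present with probability $p$ produces an entry with law $\pi$, whatever the value of $J_i$. Hence $G(N,p)$ is mapped to data from the star.

Now plant a clique of size $\kappa$, and let $V$ be the set of cells in it. By a theorem of Diaconis and Freedman [17], $t$ draws with and without replacement from an urn of $N$ balls of two colors differ in total variation by $O(t/N)$. Up to an error $o(1)$, we may therefore assume that our $k+n_0$ vertices belong to the clique independently with probability $x$. The size of $V$ is then binomial with mean $\Theta(\ell^{-\epsilon/2})$, so it is at least $\ell^{-\epsilon/3}$ with probability $1-o(1)$.

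Given $V$, the characters are independent. With probability $x$, a character gives all of $V$ one state drawn from $(q_j)$. Otherwise its entries on $V$ are i.i.d. from $\pi$. Entries outside $V$ are independent of these and i.i.d. from $\pi$.

Data from $\mathcal T(V,\ell)$ have the same description with one change. In the second case, the entries on $V$ have the law $\pi'$ reached after time $1-\ell$. The masses of $\pi'$ differ from those of $\pi$ by $O(\ell)$, so $H^2(\pi,\pi')=O(\ell^2)$. Averaged over $V$, the total variation distance between the two matrices is
$$O\Big(\sqrt{k\ell^2E|V|}\Big)=O(\ell^{\epsilon/4})=o(1).$$
A test contradicting (a) would therefore detect the planted clique.

Every triplet is false in the star, so (b) follows from (a).

For (c), let $t=\lceil\log^2n\rceil$. Run the algorithm, and accept if some output clade has at least $t$ cells and there are at least $t$ characters mutated in all of its cells. On the star, this happens with probability at most
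$$(nk)^t(1-\theta)^{t^2}=o(1).$$
On $\mathcal T(V,\ell)$, the number of characters that mutate on the stem of $V$ is binomial with mean $\Theta(\ell^{-1+\epsilon})$. With probability $1-o(1)$, both this number and $|V|$ exceed $t$. The test then accepts whenever $V$ is an output clade, so (c) follows from (a). ∎

Multifurcations are not essential to (c). Resolving them with sufficiently short edges gives binary trees whose data are within $o(1)$ in total variation. Rationality is used only to sample the matrix. For other fixed parameters the same proof applies, provided the reduction is given their leading digits.

**Proof of Corollary 4:** Let $v$ be the root of $V$ in $\mathcal T(V,\ell)$. If $|V|\ge\ell^{-\epsilon/3}$ and $\ell$ is small, then
$$P_j^v(V)\le((1-\theta)q_j)^{|V|}\le\ell q_j.$$
Hence $I(V)\ge\ell/(\lambda+1)$. Theorem 1 with $\zeta=1/n$ gives the first claim, and Theorem 4(c) gives the second. ∎

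## Discussion

The information $I$ tells us which parts of a lineage tree a recorder can resolve. Unresolvable splits elsewhere in the tree raise the cost of a clade above $1/I$ by at most polylogarithmic factors. The formula also describes the exchange between cells and sites. Sampling more independent lineages within a clade lowers $P_j^w(V)$, and can bring its cost from $\ell^{-2}$ down to about $\ell^{-1}$. Beyond that point more cells cannot help, since the cost is already that of placing a mutation on the stem.

For efficient algorithms, the surroundings of a clade do matter. A clade with $I=\Theta(\ell)$ is found from $O(\ell^{-1-\epsilon}\log n)$ sites when the tree above it is binary and equally informative. Below a large unresolved node, such a clade can require $\ell^{-2+\epsilon}$ sites, assuming the planted clique hypothesis. The hard instance has a simple biological reading: recording begins in many cells at once, and one of them later expands rapidly.

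The results have three main limitations. First, the upper bounds assume complete data. The lower bounds remain valid under independent dropout, which can be simulated, but we have not proved matching upper bounds there. Second, our constants and exponents grow quickly with $\lambda$, and we make no claim about practical running times. Third, the hard instances have $\ell$ polynomially small in $n$. When $\ell=1/\mathrm{polylog}(n)$, the Probe Oracle runs in time $n^{\mathrm{poly}(\log\log n)}$, and we do not know whether a gap persists.

## Additional Proofs

### Proof of Lemma 1

(a) The identity follows by conditioning on the state of $y$. The bounds on $x$ follow from $x=\int_0^\tau\lambda e^{-\lambda t}dt$ and $\tau\le1$. They also give the lower bound on $P_j^w(S)$. For the upper bound, a single cell below an unmutated point has state $j$ with probability at most $(1-\theta)q_j$.

(b) First generate the locations of the mutations below $w$, and then assign their states independently. Let $\mathcal E$ be the event that every cell of $S$ is mutated. On $\mathcal E$, let $M\ge1$ be the number of distinct mutations that these cells inherit. Then
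$$P_j^w(S)/q_j=E\big[q_j^{M-1}\mathbb 1_{\mathcal E}\big],$$
which is nondecreasing in $q_j$.

(c) Give each edge below $y$ an independent mark, recording what would happen to a character that entered the edge unmutated. Order the marks as
$$\text{mutation to a state other than }j\ <\ \text{no mutation}\ <\ \text{mutation to }j.$$
A cell has state $j$ exactly when the first mutation mark on its path is a mutation to $j$. This event is increasing in every mark, and so is any intersection of such events. Harris's inequality gives the claim.

(d) Let $v$ be the root of $V$. For $a,b\in V$ and $c\notin V$, the node $v$ is an admissible choice of $y$ in Definition 2. Its distance $\tau$ from $w=LCA(a,b,c)$ is at least $\ell_V$. By (a),
$$\frac{P_j^w(V)}\tau=\frac{1-e^{-\lambda\tau}}\tau\,q_j+\frac{e^{-\lambda\tau}}\tau\,P_j^v(V),$$
which is nonincreasing in $\tau$. Hence $\tau^2/P_j^w(V)$ is increasing in $\tau$, and $I(a,b|c)\ge I(V)$. Equality holds when $LCA(a,b)=v$ and $LCA(a,b,c)$ is the parent of $v$. ∎
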